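# Case-Specific Penalties That Cost No Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized case-specific parameters make least squares robust, but the usual $\ell_1$ penalty pays for this with a loss of efficiency. We determine exactly which convex penalties carry no such cost. Consider a Gaussian design in which the number of covariates is proportional to the number of cases, $n$. A penalty is asymptotically no worse than least squares, for every error vector and along its whole solution path, if and only if the level sets of its conjugate are stable under mixing with Gaussian noise. The penalty need not be separable or symmetric, and the errors need not be independent or identically distributed. A finite sample bound extends the guarantee to convex regularizations of least squares.

We then convert any $e^{o(n)}$ convex residual diagnostics into a single penalty of this kind. The resulting estimator withstands $o(n)$ arbitrary responses and is asymptotically never less accurate than least squares. It is more accurate by a constant factor whenever the least squares residuals fail one of the diagnostics by a fixed margin. Finally, every standardized error distribution has a critical ratio of covariates to cases. Below it a penalty of this kind improves on least squares, and above it no convex penalty does.

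## 1. Introduction

A regression analysis seldom ends with the first fit. The analyst inspects the residuals for outliers, long tails, unequal variances and serial patterns, and adjusts the fit in response. Adjustments have a price when they turn out to be unnecessary. Anscombe (1960) likened this price to an insurance premium, and much of robust statistics since Huber (1964) is concerned with balancing premium against protection.

Lee, MacEachern and Jung (2012) proposed a general way to automate such adjustments. Each case receives a parameter of its own, and the vector of these parameters is penalized. An $\ell_1$ penalty turns least squares into Huber's estimator (see also She and Owen, 2011) and the LASSO into a robust LASSO. The premium is visible in their simulations, where the robust LASSO has a mean squared error 1 to 6 percent above that of the LASSO on clean data. They point to the design of other penalties as a direction for research. Later work has given rates of convergence under contamination for $\ell_1$ and sorted $\ell_1$ penalties (Virouleau et al., 2017; Dalalyan and Thompson, 2019). Since the premium is a constant factor, rates do not reveal whether it can be avoided.

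One classical result suggests that it can. Rank procedures with normal scores are never less efficient than their least squares counterparts (Chernoff and Savage, 1958), and this carries over to the regression estimator of Jaeckel (1972). Deb, Bhattacharya and Sen (2021) and Ding et al. (2026) give multivariate efficiency bounds in the same spirit. Another route is to estimate the best convex loss from the data (Feng et al., 2024). These results concern particular procedures and exploit the marginal distribution of independent errors. When the number of covariates is large, the limiting error of convex M-estimators is described by fixed point equations (Bean et al., 2013; Donoho and Montanari, 2016; Thrampoulidis, Abbasi and Hassibi, 2018). These equations evaluate a given procedure at a given error distribution.

We ask instead which penalties, among all convex ones, never lose to least squares, and how much protection such penalties can give. The first question has a geometric answer. The answer to the second is that any departure from white noise that a convex diagnostic detects by a fixed margin can be exploited without a premium.

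Section 2 describes the modified procedures and introduces stable penalties. Section 3 shows that stability is necessary and sufficient for the absence of a premium. Section 4 builds stable penalties from residual diagnostics and determines when least squares can be improved. Section 5 discusses the scope of the results. The theorems are proved in the Appendix.

## 2. Safe Modeling Procedures

Consider the model $Y=X\beta^*+e$ with $n$ cases and $p$ covariates. We write $|\cdot|$ for Euclidean length and $B$ for the unit ball. The vectors $g\in\mathbb R^n$ and $h\in\mathbb R^p$ are independent and standard normal, and $K$ is an absolute constant that may change from line to line.

### 2.1 Modification of Least Squares

With case-specific parameters $\gamma\in\mathbb R^n$, the modified procedure minimizes
$$\tfrac12|Y-X\beta-\gamma|^2+\lambda_\beta J(\beta)+\lambda_\gamma J_2(\gamma).\tag{1}$$
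We work under the following conditions, where $\sigma=|e|/\sqrt n$.

- **(C-1)** The rows of $X$ are independent $N(0,\Sigma)$ vectors with $\Sigma$ positive definite, and $e$ is an arbitrary fixed nonzero vector.
- **(C-2)** $J:\mathbb R^p\to[0,\infty]$ is closed and convex, and $J(\beta^*)\le n^{10}\sigma$.
- **(C-3)** $J_2$ is finite and convex, and $J_2(\gamma)>J_2(0)=0$ for $\gamma\ne0$.

Random errors independent of $X$ are covered by conditioning. The exponent 10 affects only constants. Accuracy is measured by $\operatorname{err}(\beta)=|\Sigma^{1/2}(\beta-\beta^*)|$, the root mean squared error of the regression surface at a new covariate vector.

Let $s$ be the length of the adjusted residual vector $Y-X\hat\beta-\hat\gamma$. To compare procedures whose residuals differ, we express the penalty parameters in units of $s$, as in the square-root LASSO (Belloni, Chernozhukov and Wang, 2011). Thus $\lambda_\gamma=\lambda s$ and, after absorbing a constant into $J$, $\lambda_\beta=s$. The optimality conditions become
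$$Y-X\hat\beta-\hat\gamma=s\hat u,\qquad |\hat u|=1,\qquad \hat u\in\lambda\,\partial J_2(\hat\gamma),\qquad X^\top\hat u\in\partial J(\hat\beta).\tag{2}$$
Call $\hat\beta$ a *fit* at $\lambda>0$ if (2) holds for some $\hat\gamma$, $\hat u$ and $s\ge0$. Every minimizer of
$$|Y-X\beta-\gamma|+J(\beta)+\lambda J_2(\gamma)\tag{3}$$
with nonzero adjusted residuals is a fit. An *original fit* is a minimizer of $|Y-X\beta|+J(\beta)$ with nonzero residuals.

If $J$ is zero or the indicator of a convex constraint, the units are immaterial. Every minimizer of (1) with nonzero adjusted residuals is then a fit. So is every minimizer of $J_2(Y-X\beta)+J(\beta)$ with nonzero residuals, which corresponds to the end of the path as $\lambda_\gamma\downarrow0$.

We call a sequence of penalties $J_2=J_{2,n}$ *safe* if, whenever $p/n\to\kappa\in(0,1)$ and for every sequence of error vectors,
$$\sup\operatorname{err}(\hat\beta)\le\{1+o_P(1)\}\operatorname{err}(\hat\beta_{LS}).$$
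Here $\hat\beta_{LS}$ is the least squares estimator. The supremum is over all $\lambda_\gamma>0$ and all minimizers of (1) with $J=0$, so $\lambda_\gamma$ may be chosen from the data.

### 2.2 Stable Penalties

Let $D(u)=\sup_\gamma\{\langle u,\gamma\rangle-J_2(\gamma)\}$ be the conjugate of $J_2$. For $0\le\theta\le\pi/2$, the vector
$$u_\theta=u\cos\theta+|u|\,\frac{g}{\sqrt n}\sin\theta$$
is $u$ mixed with white noise so that its mean squared length is unchanged. We say that $J_2$ is *$\delta$-stable* if
$$E\operatorname{dist}\bigl(u_\theta,\{v:D(v)\le D(u)\}\bigr)\le\delta(\delta+\sin\theta)\,|u|\tag{4}$$
for all $\theta$ and all $u$ with $D(u)<\infty$. Let $\delta(J_2)$ be the smallest such $\delta$.

A positively homogeneous penalty is the support function $H_C(\gamma)=\max_{u\in C}\langle u,\gamma\rangle$ of a compact convex set $C$, and the level set in (4) is then $C$ itself. Such a penalty forces the adjusted residuals in (1) to lie in $\lambda_\gamma C$. For the $\ell_1$ penalty, $C$ is a cube and the adjustment is winsorization. Stability says that acceptable residuals remain nearly acceptable when part of them is replaced by white noise.

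We call $C$ *strongly $\delta$-stable* if $C\subset\sqrt nB$ and
$$E\operatorname{dist}\Bigl(u\cos\theta+\rho\,\frac g{\sqrt n}\sin\theta,\;C\Bigr)\le\delta(\delta+\sin\theta)\,\rho\tag{5}$$
for all $\theta$, all $u\in C$ and all $\rho\in[\,|u|,\sqrt n\,]$. Taking $\rho=|u|$ shows that $H_C$ is then $\delta$-stable.

## 3. Regression

### 3.1 Regularized Least Squares

The error of the original procedure is determined by the two functions
$$m(r)=\sqrt{n(\sigma^2+r^2)},\qquad \omega(r)=E\sup_{|w|\le r}\{\langle h,w\rangle-\tilde J(w)\},$$
where $\tilde J(w)=J(\beta^*+\Sigma^{-1/2}w)-J(\beta^*)$. The first is strictly convex and the second is concave. Suppose that $m-\omega$ is minimized at $r_0\in(0,\infty)$, and put $\kappa_0=r_0^2/(\sigma^2+r_0^2)$. For $J=0$ and $p<n$ we have $\kappa_0=(E|h|)^2/n\approx p/n$. In general $n\kappa_0$ acts as an effective dimension, and $p$ may exceed $n$.

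**Theorem 1.** *Assume (C-1)–(C-3), and let $J_2$ be $\delta$-stable. There is an absolute constant $K_0$ such that, if*
$$\eta:=\Bigl\{K_0\,\frac{\delta+\sqrt{(\log n)/n}}{\sqrt{\kappa_0}\,(1-\kappa_0)}\Bigr\}^{1/2}\le\frac12,$$
*then the following hold with probability at least $1-1/n$.*

*(a) Every original fit satisfies $(1-\eta)r_0\le\operatorname{err}(\hat\beta)\le(1+\eta)r_0$.*

*(b) Every fit, at every $\lambda>0$, satisfies $\operatorname{err}(\hat\beta)\le(1+\eta)r_0$.*

Results like (a) are known (Thrampoulidis, Abbasi and Hassibi, 2018; Han, 2023), and we include it as the benchmark. Part (b) says that a stable penalty does no first-order harm to the LASSO, ridge regression, a shape-constrained fit or any other procedure satisfying (C-2), whatever the signal and the errors.

The proof has a simple outline. Gaussian comparison replaces the residuals of an estimate with error $r$ by $e+rg$, so increasing $r$ adds independent noise. Under a stable penalty the dual vector $u$ can turn toward that noise at almost no cost. The effective loss therefore grows in $r$ at least as fast as Euclidean length does. The rotation used here is related to the coupling in Tanaka's (1973) inequality for the distance to the normal distribution.

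### 3.2 Characterization of Safe Penalties

Stability is also necessary.

**Theorem 2.** *Under (C-1), a sequence of penalties satisfying (C-3) is safe if and only if $\delta(J_{2,n})\to0$.*

Consequently, a penalty that never harms ordinary least squares never harms the regularized procedures of Theorem 1 either, provided $\kappa_0$ stays away from 0 and 1.

Lee, MacEachern and Jung (2012) work with the penalties $\|\gamma\|_q^q$, $q\ge1$. None with $q\ne2$ is safe. To see this, use $\operatorname{dist}(x,C)\ge|x|-H_C(x)/|x|$ with $x=u_{\pi/2}$ and $C$ the level set in (4).

- For $q<2$, take $u=(1,\ldots,1)^\top$. The lower bound, divided by $|u|$, tends to $1-(E|g_1|^q)^{1/q}>0$.
- For $q>2$, take $u$ to be a coordinate vector. The lower bound tends to 1.

The case $q=2$ merely reproduces least squares. Useful safe penalties can be obtained by treating the cases jointly, as in the next example.

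**Proposition 3.** *Let $P_1,\ldots,P_N$ be orthogonal projections, including the identity, with ranks $d_j\ge d\ge1$. Then $C=\{u:|P_ju|^2\le d_j\text{ for all }j\}$ is strongly $\delta$-stable with $\delta=K\sqrt{\log(2N)/d}$.*

To prove this, put $\tau=\rho\sin\theta/\sqrt n\le\sin\theta$ and $x=u\cos\theta+\tau g$. Then $E|x|^2\le\rho^2$ and $E|P_jx|^2\le d_j$. By Gaussian concentration, $E(|x|-\rho)_+\le\tau$, and $\chi=\max_j(|P_jx|/\sqrt{d_j}-1)_+$ has mean at most $\tau\sqrt{2\log(2N)/d}$. Shrink $x$ to length at most $\rho$ and then divide by $1+\chi$. This gives a point of $C$ at mean distance at most $\tau+\rho E\chi$ from $x$, which proves (5).

The corresponding penalty is
$$H_C(\gamma)=\min\Bigl\{\sum_j\sqrt{d_j}\,|\gamma_j|:\ \sum_j\gamma_j=\gamma,\ P_j\gamma_j=\gamma_j\Bigr\},$$
a latent group LASSO norm (Jacob, Obozinski and Vert, 2009). The projections need not commute. Overlapping groups of cases and bands of Fourier frequencies can be used together, to address unequal variances and serial correlation in one second-order cone program.

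## 4. Residual Diagnostics

For $p<n$, let $\xi$ be the least squares residual vector rescaled to length $\sqrt n$. By a *diagnostic* we mean a closed convex set $A\subset\mathbb R^n$ with $P(g\in A)\ge1/2$. Any test of level at most $1/2$ that rejects white noise for large values of a convex statistic has such an acceptance region. Examples of convex statistics are the fourth moment, sums of the largest residuals, subgroup variances, periodogram mass in a band, scan statistics, and the largest singular value of a two-way table.

### 4.1 From a Diagnostic to a Penalty

Requiring residuals to look like noise is an established principle in nonparametric regression (Davies and Kovac, 2001). Theorem 2 shows what must be added to make the requirement safe: the residuals should continue to pass the diagnostic after being mixed with noise. Accordingly, define
$$F(u)=\sup_{0\le a\le\pi/2}E\operatorname{dist}(u\cos a+g\sin a,\,A),$$
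$$C=\{u:\ |u|\le\sqrt n,\ \|u\|_\infty\le t,\ F(u)\le b\}.\tag{6}$$
Here $b$ is a tolerance. The constraint on $\|u\|_\infty$ builds in an $\ell_1$ penalty with bending constant $t$.

**Theorem 4.** *Let $A$ be a diagnostic, $2\le b\le\sqrt n$ and $t\ge1$. The set (6) is compact and convex, satisfies $B\subset C\subset A+bB$, and is strongly $\delta$-stable with*
$$\delta=K\,\frac{\sqrt{\log n}+\sqrt n/t}{b}.$$

For instance, $t=\sqrt n$ and $b=\log n$ give a safe penalty that enforces the diagnostic up to distance $\log n$, on vectors of length up to $\sqrt n$.

### 4.2 Robustness and Efficiency

One safe penalty can provide robustness together with a strict gain in efficiency, for a very large family of diagnostics at once.

**Theorem 5.** *Let $A_1,\ldots,A_N$ be diagnostics in $\mathbb R^n$ with $\log N=o(n)$, and let $k=o(n)$. There is a safe penalty $H=H_C$, depending only on the diagnostics and $k$, with the following property.*

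*Assume (C-1) and $p/n\to\kappa\in(0,1)$. Let $\tilde Y$ be obtained from $Y$ by changing at most $k$ responses in any way, possibly depending on $(X,Y)$. Let $\hat\beta$ be any minimizer of $H(\tilde Y-X\beta)$, and let $\hat\beta_{LS}$ and $\xi$ be computed from the uncontaminated $Y$. Then, for every sequence of error vectors:*

*(a) $\operatorname{err}(\hat\beta)\le\{1+o_P(1)\}\operatorname{err}(\hat\beta_{LS})$.*

*(b) For each $\varepsilon>0$ there is $\varepsilon'>0$, depending only on $\varepsilon$ and $\kappa$, such that*
$$P\Bigl\{\max_j\operatorname{dist}(\xi,A_j)\ge\varepsilon\sqrt n\ \text{ and }\ \operatorname{err}(\hat\beta)>(1-\varepsilon')\operatorname{err}(\hat\beta_{LS})\Bigr\}\to0.$$

The estimator solves one convex program. It needs no scale estimate and no preliminary test. Without contamination, the proof uses only strong stability with $\delta\to0$. In that case (a) and (b) also hold for the penalty of Proposition 3 when $\log(2N)=o(d)$, with $\operatorname{dist}(\xi,C)$ in place of the maximum.

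### 4.3 When Least Squares Can Be Improved

Could an unsafe penalty improve on least squares in situations where no safe one does? Apart from one boundary value of $\kappa$, it cannot.

Let $e\neq0$ now be random and independent of $X$, with $|e|/\sqrt n\to1$ in probability and otherwise arbitrary joint distribution. With $W_2$ denoting the Wasserstein distance between distributions, put
$$\Delta_n(a)=n^{-1/2}\,W_2\Bigl(\sqrt{1-a}\,\frac{\sqrt n\,e}{|e|}+\sqrt a\,g,\ g\Bigr),\qquad \kappa^*=\inf\{a\in[0,1]:\Delta_n(a)\to0\}.$$
Further mixing with noise contracts $W_2$, so $\Delta_n$ is nonincreasing. When $p/n\to\kappa$, $\Delta_n(\kappa)$ is, up to $o(1)$, the normalized distance between $\xi$ and white noise.

**Theorem 6.** *Let $X$ be as in (C-1), $J=0$ and $p/n\to\kappa\in(0,1)$.*

*(a) If $\kappa<\kappa^*$, there are a safe penalty $H$ and $\varepsilon>0$ such that minimizers $\hat\beta$ of $H(Y-X\beta)$ satisfy*
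$$\limsup_n P\{\operatorname{err}(\hat\beta)\le(1-\varepsilon)\operatorname{err}(\hat\beta_{LS})\}>0.$$

*(b) If $\kappa>\kappa^*$, then for every sequence of penalties satisfying (C-3), all fits satisfy $\operatorname{err}(\hat\beta)\ge\{1-o_P(1)\}\operatorname{err}(\hat\beta_{LS})$, uniformly in $\lambda$.*

The probability in (a) need not tend to one, because $e$ may be white noise with positive probability. For independent and identically distributed errors with unit second moment that are not $N(0,1)$, comparison of one-dimensional marginals gives $\kappa^*=1$.

## 5. Discussion

The premium paid by the $\ell_1$ penalty comes from the shape of its dual set. A cube is not stable under mixing with noise, and stability is exactly the condition for paying no premium. The condition leaves a great deal of freedom, since every convex residual diagnostic can be made stable at a negligible tolerance.

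The results have limits.

- The proofs use a Gaussian design that is independent of the uncontaminated errors. Contamination of the covariates is not covered.
- With a penalty on $\beta$, procedures are compared at the same value of $\lambda_\beta/s$, and interpolating solutions are excluded. Strict improvement is proved only for $J=0$.
- Theorem 6 does not treat $\kappa=\kappa^*$, and it does not say that a safe penalty gains as much as the best unsafe one.
- The penalty (6) is convex but may be expensive to evaluate.

Extensions to other designs, and to baseline losses such as the check loss and the binomial deviance, remain open.

## Appendix

### Tools

We use standard Gaussian concentration (Boucheron, Lugosi and Massart, 2013). An $a$-Lipschitz function of $g$ has variance at most $a^2$, is sub-Gaussian about its mean with parameter $a$, and has its median within $a$ of its mean. If $P(g\in A)\ge1/2$, then $P\{\operatorname{dist}(g,A)>x\}\le e^{-x^2/2}$.

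Suppose that $a$-Lipschitz functions $f_\lambda$ are nondecreasing in $\lambda$ and have means in an interval of length $Ma$. Then
$$P\{\sup_\lambda|f_\lambda(g)-Ef_\lambda(g)|>(x+1)a\}\le2(M+1)e^{-x^2/2}.\tag{7}$$
Indeed, divide the indices into at most $M+1$ classes within which the means differ by at most $a$. Apply concentration to the supremum and infimum of each class, which are monotone limits.

Let $G$ be an $n\times p$ standard normal matrix. Take any family of vectors $x_i\in\mathbb R^p$, nonempty bounded sets $V_i\subset\mathbb R^n$, and real functions $\psi_i$ bounded above on $V_i$. Gordon's inequality gives
$$P\Bigl[\exists i:\sup_{v\in V_i}\{\langle v,Gx_i\rangle+\psi_i(v)\}<0\Bigr]\le2P\Bigl[\exists i:\sup_{v\in V_i}\{|x_i|\langle g,v\rangle+|v|\langle h,x_i\rangle+\psi_i(v)\}\le0\Bigr].\tag{8}$$
For finite families and sets this is the comparison theorem of Gordon (1985). One adds $|v||x_i|Z$, with an independent standard normal $Z$, to the first process and restricts to $Z\le0$. The covariances then differ by $(|x||x'|-\langle x,x'\rangle)(|v||v'|-\langle v,v'\rangle)$, which is nonnegative and vanishes when $x=x'$. The general case follows by monotone limits. The event on the left is a union of open sets, hence a countable union, and each supremum can be taken over a countable subset.

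We also use the convex Gaussian min-max theorem (Thrampoulidis, Oymak and Hassibi, 2015). Let $\psi(w,u)$ be continuous and convex-concave on a product of compact convex sets. Let $V$ be the min-max value of $\langle u,Gw\rangle+\psi$, and $V'$ that of $|w|\langle g,u\rangle+|u|\langle h,w\rangle+\psi$. Then $P(|V-c|>x)\le2P(|V'-c|\ge x)$ for all $c$ and $x>0$.

### A comparison lemma

Put $w=\Sigma^{1/2}(\beta-\beta^*)$, so that $Y-X\beta=e-Gw$. Let $D_\lambda=\lambda D(\cdot/\lambda)\ge0$ be the conjugate of $\lambda J_2$, and define
$$L_\lambda(x)=\max_{|u|\le1}\{\langle u,x\rangle-D_\lambda(u)\},\qquad S_\lambda(x)=\max_{|u|=1}\{\langle u,x\rangle-D_\lambda(u)\}.$$
By duality, $L_\lambda(x)=\min_\gamma\{|x-\gamma|+\lambda J_2(\gamma)\}$ is the effective loss in (3). We consider $S_\lambda$ only when it is finite. Both functions are convex, 1-Lipschitz and nondecreasing in $\lambda$. Also $S_\lambda\le L_\lambda$ and $0\le L_\lambda(x)\le|x|$.

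Write $\bar L_\lambda(r)=EL_\lambda(e+rg)$ and $\bar S_\lambda(r)=ES_\lambda(e+rg)$. These are convex and even in $r$, hence nondecreasing for $r\ge0$, and they are $\sqrt n$-Lipschitz.

Fix $\sigma_1\in[\sigma/2,\sigma]$ and put $m_1(r)=\{n(\sigma_1^2+r^2)\}^{1/2}$. Suppose that $m_1-\omega$ is minimized at $r_1\ge\sigma/\sqrt n$. Then $\mu=m_1'(r_1)\le\sqrt n$ is a supergradient of $\omega$ at $r_1$, so
$$\omega(r)\le\omega_1(r):=\omega(r_1)+\mu(r-r_1).$$
Let $R=2n^{11}r_1$. By (C-2), $|e|+J(\beta^*)\le R$.

**Lemma 7.** *For $n$ above an absolute constant, the following hold with probability at least $1-1/(2n)$, for all $\lambda>0$, all $|w|\le R$ and all unit vectors $u$ with $D_\lambda(u)\le R$:*
$$L_\lambda(e-Gw)+\tilde J(w)\ge\bar L_\lambda(|w|)-\omega_1(|w|)-K\sqrt{\log n}\,(|w|\vee r_1),\tag{9}$$
$$\inf_{w'}\{\langle u,e-Gw'\rangle+\tilde J(w')\}-D_\lambda(u)\le\bar S_\lambda(r_1)-\omega(r_1)+K\sqrt{\log n}\;r_1.\tag{10}$$
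*On this event every fit at $\lambda$ satisfies, with $r=\operatorname{err}(\hat\beta)\wedge R$,*
$$\bar L_\lambda(r)-\bar S_\lambda(r_1)-\mu(r-r_1)\le K\sqrt{\log n}\,(r\vee r_1).\tag{11}$$

*Proof.* Let $\Omega(r)=\sup_{|w|\le r}\{\langle h,w\rangle-\tilde J(w)\}$, which is $r$-Lipschitz in $h$ and has mean $\omega(r)$. Take a grid of spacing $r_1/n$ in $[0,R]$. At each grid point the means $\bar L_\lambda(r)$ lie in an interval of length $n^Kr_1$. So do the means $\bar S_\lambda(r)$ for those $\lambda$ that occur in (10).

By (7) and a union bound, the following holds outside an event of probability $1/(8n)$. We have $|g|\le n$, and each of $L_\lambda(e+rg)$, $S_\lambda(e+rg)$ and $\Omega(r)$ is within $K\sqrt{\log n}\,(r\vee r_1)$ of its mean, for all these $\lambda$ and all grid points. Lipschitz continuity extends the first two bounds to all $r\le R$. Monotonicity of $\Omega$ gives $\Omega(r)\le\omega_1(r)+K\sqrt{\log n}\,(r\vee r_1)$ for all $r\le R$.

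For (9), apply (8) with index $(\lambda,w)$, changing the signs of $G$ and $h$. With $r=|w|$, the auxiliary quantity is
$$\max_{|u|\le1}\{\langle u,e+rg\rangle-|u|\langle h,w\rangle-D_\lambda(u)\}+\tilde J(w)\ \ge\ L_\lambda(e+rg)-\{\langle h,w\rangle_+-\tilde J(w)\}.$$
The last term in braces is at most $\Omega(r)\vee\omega(r)$, because $-\tilde J(w)\le\omega(r)$. This gives (9).

For (10), apply (8) to $G^\top$ with index $(\lambda,u)$ and $|w'|\le r_1$. The auxiliary quantity is
$$\inf_{|w'|\le r_1}\{\langle u,e+|w'|g\rangle-\langle h,w'\rangle+\tilde J(w')\}-D_\lambda(u).$$
Choosing $w'$ to attain $\Omega(r_1)$ bounds it by $\max_{r\le r_1}S_\lambda(e+rg)-\Omega(r_1)$. Since $\bar S_\lambda$ is nondecreasing, (10) follows.

Now take a fit, and put $\hat x=e-G\hat w$. By (2),
$$\langle\hat u,\hat x\rangle-D_\lambda(\hat u)=s+\lambda J_2(\hat\gamma)=L_\lambda(\hat x)\ge0,$$
and $\hat w$ minimizes $\langle\hat u,e-Gw\rangle+\tilde J(w)$. Comparison with $w=0$ gives $D_\lambda(\hat u)\le|e|+J(\beta^*)\le R$.

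Thus $v=L_\lambda(\hat x)+\tilde J(\hat w)$ equals the left side of (10) at $\hat u$. It is also the minimum over $w$ of the left side of (9). If $|\hat w|\le R$, this proves (11). Otherwise apply (9) at $R\hat w/|\hat w|$. By convexity its left side there is at most $L_\lambda(e)\le|e|$. This is at most $v+R$, since $v\ge-J(\beta^*)$, and (11) follows again. ∎

### Proof of Theorem 1

We first work with a general $\sigma_1$, for later use. Put $\kappa_1=r_1^2/(\sigma_1^2+r_1^2)$ and suppose $\delta\le\sqrt{\kappa_1}$. Let $W_1=e+r_1g'$, where $g'$ is an independent copy of $g$, and let the unit vector $u$ attain $S_\lambda(W_1)$. Suppose that
$$E\langle u,W_1\rangle\le m_1(r_1).\tag{12}$$
For $\sigma_1=\sigma$ this follows from the Cauchy–Schwarz inequality. For a positively homogeneous penalty it reads $\bar S_\lambda(r_1)\le m_1(r_1)$.

For $r\ge r_1$, let $W=W_1+(r^2-r_1^2)^{1/2}g$. The set $C_u=\{D_\lambda\le D_\lambda(u)\}$ is convex and contains 0. Project $u_\theta$ onto $C_u$ and shrink the result into $B$. This gives a point of $C_u\cap B$ whose distance from $u_\theta$ is at most
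$$\chi=\operatorname{dist}(u_\theta,C_u)+(|u_\theta|-1)_+.$$
Hence $L_\lambda(W)\ge\langle u_\theta,W\rangle-D_\lambda(u)-\chi|W|$.

Condition (4) is unchanged when $D$ is replaced by $D_\lambda$. So, given $W_1$, the variable $\chi$ has mean at most $\delta(\delta+\sin\theta)+n^{-1/2}\sin\theta$. It is also $2n^{-1/2}\sin\theta$-Lipschitz in $g$. Taking expectations and using the Cauchy–Schwarz inequality,
$$\bar L_\lambda(r)-\bar S_\lambda(r_1)\ge\sin\theta\sqrt{n(r^2-r_1^2)}-(1-\cos\theta)m_1(r_1)-m(r)\{\delta^2+(\delta+3n^{-1/2})\sin\theta\}.$$

Choose $\cos\theta=m_1(r_1)/m_1(r)$. The first two terms on the right then sum to $m_1(r)-m_1(r_1)$. Moreover $\sin\theta\le\sqrt n\,r/m_1(r)$ and $m(r)\le2m_1(r)\le2r\sqrt{n/\kappa_1}$. Therefore
$$\bar L_\lambda(r)-\bar S_\lambda(r_1)\ge m_1(r)-m_1(r_1)-K(\delta\sqrt n+1)r.\tag{13}$$

Let $Q(r)=m_1(r)-m_1(r_1)-\mu(r-r_1)$. By (11) and (13), a fit with $r\ge r_1$ satisfies
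$$Q(r)/(r\vee r_1)\le K(\delta\sqrt n+\sqrt{\log n}).\tag{14}$$
By convexity, the left side increases as $r$ moves away from $r_1$ in either direction. We have $m_1''\ge m_1''(r_1)/8$ on $[0,2r_1]$, and $r_1m_1''(r_1)=\sqrt{n\kappa_1}(1-\kappa_1)$. Thus, for $\eta\le1/2$,
$$Q(r)/(r\vee r_1)\ge\eta^2\sqrt{n\kappa_1}\,(1-\kappa_1)/32\qquad\text{if }|r-r_1|\ge\eta r_1.\tag{15}$$

Now take $\sigma_1=\sigma$. The theorem is trivial for $n=1$. Otherwise, for large $K_0$, the assumption $\eta\le1/2$ implies that $n$ is large, that $\delta\le\sqrt{\kappa_0}$ and that $r_0\ge\sigma/\sqrt n$. It also makes (14) and (15) incompatible, which proves (b).

An original fit is a fit for $J_2=|\cdot|$ at $\lambda=1$. For this penalty $m(r)-r\le\bar L_1(r)=\bar S_1(r)\le m(r)$. A second application of Lemma 7 gives (14) on both sides of $r_0$, and (a) follows. ∎

### Proof of Theorem 2

*Sufficiency.* If a minimizer of (1) with $J=0$ has zero adjusted residuals, then $0\in\partial J_2(\hat\gamma)$. Hence $\hat\gamma=0$ and $e$ lies in the column space of $X$, which has probability zero. So all minimizers are fits, and Theorem 1 applies with $\eta\to0$.

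*Necessity.* Suppose the penalties are safe but $\delta(J_{2,n})\not\to0$. Then the left side of (4), divided by $|u|$, does not tend to zero uniformly. This ratio is 1-Lipschitz in $\theta$. So, along a subsequence, there are a fixed $\theta\in(0,\pi/2)$, a fixed $\varepsilon>0$, vectors $u_n\ne0$ and finite levels $c_n\ge D(u_n)$ with
$$E\operatorname{dist}((u_n)_\theta,\{D\le c_n\})\ge\varepsilon|u_n|.$$
By monotone convergence, and after reducing $\varepsilon$, we may take $c_n>0$.

Fix a small $\alpha>0$. Set $\lambda=1/|u_n|$, $\bar u=\lambda u_n$, $e=(\lambda c_n/\alpha)\bar u$ and $\tilde D=D_\lambda/|e|$. Then $|\bar u|=1$, $\tilde D(\bar u)\le\alpha$, and
$$E\operatorname{dist}(\bar u_\theta,\{\tilde D\le\alpha\})\ge\varepsilon.\tag{16}$$
Define
$$\Psi_a(r)=\max_{|u|\le1}\{\langle u,\bar u+rg/\sqrt n\rangle-ar|u|-\tilde D(u)\},\qquad V(a)=\min_{0\le r\le1+\tan\theta}E\Psi_a(r).$$
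For fixed $a\in(0,1)$ and $\rho>0$, with $p=\lfloor a^2n\rfloor$, the convex Gaussian min-max theorem gives
$$|e|^{-1}\min_{|w|\le\sigma\rho}L_\lambda(e-Gw)=\min_{0\le r\le\rho}E\Psi_a(r)+o_P(1).\tag{17}$$
Indeed, the auxiliary value is $\min_{r\le\rho}\Psi_{|h|/\sqrt n}(r)$, and $\Psi_a(r)$ is Lipschitz in $(a,r)$ and $rn^{-1/2}$-Lipschitz in $g$. To meet the continuity requirement, replace $\tilde D(u)$ by $\inf_{|v|\le1}\{\tilde D(v)+M_0|u-v|\}$. For a large constant $M_0$ this changes neither value, with probability tending to one.

We next check that safety bounds the error of some minimizer of $L_\lambda(e-Gw)$. A minimizer of (3) with $s>0$ minimizes (1) with $\lambda_\gamma=\lambda s$. If instead a minimizer of (3) has $s=0$, then every minimizer of $J_2(Y-X\beta)$ minimizes $L_\lambda(Y-X\beta)$. Any limit point of minimizers of (1) as $\lambda_\gamma\downarrow0$ is one of these.

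Let $a_j=(j/M)\sin\theta$ for $0\le j\le M$, and put $\rho_j=a_j(1-a_j^2)^{-1/2}+1/M$. For $j\ge1$ and $p=\lfloor a_j^2n\rfloor$, Theorem 1(a) gives $\operatorname{err}(\hat\beta_{LS})/\sigma\to\rho_j-1/M$ in probability. Safety and (17) therefore imply
$$V(a_j)=\min_{r\le\rho_j}E\Psi_{a_j}(r)+o(1).$$
It follows that $V(a_{j-1})\le V(a_j)+(a_j-a_{j-1})\rho_j+o(1)$. Also $V(0)\ge1-\alpha$, as is seen by taking $u=\bar u$. Sum over $j$, and let $n\to\infty$ and then $M\to\infty$, to obtain
$$\liminf_n V(\sin\theta)\ge1-\alpha-\int_0^{\sin\theta}\frac{a\,da}{\sqrt{1-a^2}}=\cos\theta-\alpha.$$

Let $u$ attain $\Psi_{\sin\theta}(\tan\theta)$. By concentration,
$$\frac{\langle u,\bar u_\theta\rangle-|u|\sin^2\theta}{\cos\theta}-\tilde D(u)\ge\cos\theta-\alpha-o_P(1).$$
Since $|\bar u_\theta|\to1$, the fraction is at most $\cos\theta+o_P(1)$. Hence $\tilde D(u)\le\alpha+o_P(1)$. By convexity and $\tilde D(0)=0$, the vector $u$ is within $o_P(1)$ of $\{\tilde D\le\alpha\}$.

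Since $\tilde D\ge0$, the same display gives
$$(|u|-\langle u,\bar u_\theta\rangle)+(1-|u|)\cos^2\theta\le\alpha+o_P(1).$$
Thus $|u-\bar u_\theta|^2\le2\alpha/\cos^2\theta+o_P(1)$. The distance in (16) is at most $|\bar u_\theta|$, so it is uniformly integrable. For small $\alpha$ we have a contradiction to (16). ∎

### Proof of Theorem 4

Write $F=\sup_aF_a$. Each $F_a$ is convex and 1-Lipschitz, and $F\ge\operatorname{dist}(\cdot,A)$. The mean of a convex function of $x+cg$ is nondecreasing in $c\ge0$. Hence $F(0)\le E\operatorname{dist}(g,A)\le1$, and the stated inclusions follow.

Take $u\in C$ and $\rho\in[\,|u|,\sqrt n\,]$. Put $\tau=\rho\sin\theta/\sqrt n$ and $x=u\cos\theta+\tau g$. As before, $E(|x|-\rho)_+\le\tau$. Note that $\delta\ge n^{-1/2}$. If $\rho\le1$, then (5) follows from $B\subset C$. If $\sin\theta\le1/n$, it follows from $u\cos\theta\in C$. We may therefore assume $\tau\ge n^{-3/2}$.

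Since $\tau\le\sin\theta$, we have $\tau^2\cos^2a+\sin^2a\le1-\cos^2\theta\cos^2a$. Hence
$$EF_a(x)=E\operatorname{dist}\bigl(u\cos\theta\cos a+(\tau^2\cos^2a+\sin^2a)^{1/2}g,\,A\bigr)\le F(u)\le b.$$
The variable $F_a(x)$ is $\tau$-Lipschitz in $g$ and $(|x|+\sqrt n)$-Lipschitz in $a$. A grid of spacing $n^{-2}$ in $a$ shows that $\chi_1=(F(x)-b)_+$ has mean at most $K\tau\sqrt{\log n}$.

Let $x'$ be $x$ winsorized at $\pm t$, and let $\chi_2=|x-x'|$. At most $4n/t^2$ coordinates have $|u_i|>t/2$, and each contributes at most $\tau^2$ to $E\chi_2^2$. Each other coordinate contributes at most $\tau^2E(|g_1|-t/2)_+^2\le12\tau^2/t^2$. Thus $E\chi_2\le4\tau\sqrt n/t$.

Shrink $x'$ to length at most $\rho$, and then multiply it by $(b-1)/(b-1+\chi_1+\chi_2)$. By convexity of $F$ and $F(0)\le1$, the result lies in $C$. Consequently
$$E\operatorname{dist}(x,C)\le E\chi_2+\tau+\frac{2\sqrt n}{b}E(\chi_1+\chi_2)\le K\,\frac{\sqrt{\log n}+\sqrt n/t}{b}\,\rho\sin\theta.\qquad∎$$

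### Proof of Theorem 5

Let $b_0=\sqrt{2\log(2N)}$. Then $A=\bigcap_j(A_j+b_0B)$ is a diagnostic. Put
$$\nu=\{(k\vee\log n)/n\}^{1/8},\qquad t=\nu^{-2},\qquad b=\nu\sqrt n,$$
and define $C$ by (6). Then $t\sqrt k\le\nu b$ and $b+b_0=o(\sqrt n)$. By Theorem 4, $C$ is strongly $\delta$-stable with $\delta\le K\nu\to0$, so $H=H_C$ is safe. Note that $L_\lambda$ is now the support function of $\lambda C\cap B$.

By scale equivariance take $\sigma=1$. Since $J=0$, we have $\omega(r)=\omega_1(r)=\mu r$ with $\mu=E|h|$. Also $r_1=\sigma_1r_0$, $\mu r_0=\kappa_0m(r_0)$ and $\kappa_0\to\kappa$. By Theorem 1(a), it suffices to compare $\hat r=|\hat w|$ with $r_0$. We may assume $\hat r\ge r_0/2$. We work on the events of Lemma 7 and the event $\|G\|_{\rm op}\le3\sqrt n$, whose probabilities tend to one.

*Removing the contamination.* Put $\zeta=\tilde Y-Y$ and $\hat x=e-G\hat w$. By optimality there is $u\in C$ with $G^\top u=0$ and $\langle u,\zeta+\hat x\rangle=H(\zeta+\hat x)$.

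Given $y\in C$, define $y'$ by $y_i'=t\operatorname{sgn}(\zeta_i)$ where $\zeta_i\ne0$, and $y'_i=(1-4\nu)y_i$ elsewhere. Then $|y'-(1-4\nu)y|\le2t\sqrt k\le2\nu b$. So $|y'|\le\sqrt n$ and
$$F(y')\le b-4\nu(b-1)+2\nu b\le b.$$
Thus $y'\in C$. Since $\langle y',\zeta\rangle=t\|\zeta\|_1\ge\langle u,\zeta\rangle$, we must have $\langle u,\hat x\rangle\ge\langle y',\hat x\rangle$. Also $|y'-y|\le6\nu\sqrt n$. Maximizing over $y$ gives
$$\langle u,e\rangle=\langle u,\hat x\rangle\ge H(\hat x)-o(n\hat r).\tag{18}$$

By (5) at the origin, $g$ is within root mean square distance $o(\sqrt n)$ of $C$. Hence $EH(e+rg)\ge\{1-o(1)\}nr$, uniformly for $r\ge r_0/2$. Inequality (9) at $\lambda=n^{-1/2}$ now gives
$$H(\hat x)\ge\{1-\sqrt\kappa-o(1)\}\,n\hat r.$$
For $\hat r>R$ this follows from the case $|w|=R$ by convexity and $H(e)\le n$.

By (18), $\sqrt n\ge|u|\ge\{1-\sqrt\kappa-o(1)\}\sqrt n\,\hat r$. So $\hat r$ is bounded, and $\lambda=1/|u|$ is of order $n^{-1/2}$. Applying (10) to the unit vector $\lambda u$ and using (18),
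$$L_\lambda(\hat x)\le\lambda H(\hat x)\le\bar S_\lambda(r_1)-\mu r_1+o(\sqrt n).\tag{19}$$
With (9), this gives (11) with right side $o(\sqrt n)$. By (13) and (15),
$$\hat r\le\{1+o(1)\}\,\sigma_1r_0\qquad\text{whenever }\ \bar S_\lambda(\sigma_1r_0)\le\sigma_1m(r_0).\tag{20}$$
The choice $\sigma_1=1$ proves (a).

*Strict improvement.* Let $z=(e+r_0g)/m(r_0)$. By rotational invariance, $\xi$ makes an angle with $e$ whose squared sine tends to $\kappa$, and its component orthogonal to $e$ has a uniform direction. Hence $W_2(\xi,\sqrt nz)=o(\sqrt n)$. By concentration,
$$\max_j\operatorname{dist}(\xi,A_j)\le\operatorname{dist}(\xi,C)+b+b_0=\sqrt n\,E\operatorname{dist}(z,C/\sqrt n)+o_P(\sqrt n).$$
Passing to subsequences, we may therefore assume $E\operatorname{dist}(z,C/\sqrt n)\ge\varepsilon/2$.

Let $\varepsilon_0\le\min(1/2,\varepsilon^2/32)$ be a positive constant, chosen below. If $\bar S_\lambda(r_0)\le(1-\varepsilon_0)m(r_0)$, then (20) with $\sigma_1=1-\varepsilon_0$ gives the required gain.

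Otherwise let $T$ be the set of unit vectors in $\lambda C$. In the expectations that follow, $\lambda$ is held fixed. We have
$$E\operatorname{dist}^2(z,T)=2-2\bar S_\lambda(r_0)/m(r_0)<2\varepsilon_0.$$
Every point of $T$ is within $1-1/(\lambda\sqrt n)$ of $C/\sqrt n$. It follows that $\lambda\sqrt n\ge c:=1+\varepsilon/4$.

So (5) applies to the points of $T/\lambda$ with $\rho=c/\lambda$. Let $g'$ be an independent copy of $g$, and fix an angle $\phi$. Then $z\cos\phi+cn^{-1/2}g'\sin\phi$ is within root mean square distance $\sqrt{2\varepsilon_0}+o(1)$ of $\lambda C$. This vector has the same distribution as
$$z'=n^{-1/2}\bigl\{\sqrt{1-\kappa_0}\,e\cos\phi+(\kappa_0\cos^2\phi+c^2\sin^2\phi)^{1/2}g\bigr\}.$$
The length of $z'$ concentrates at $M=(\cos^2\phi+c^2\sin^2\phi)^{1/2}$, so the same bound holds for its distance from $\lambda C\cap MB$. The support function of that set is $ML_{\lambda/M}\le\lambda H$. Therefore
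$$M\bar L_{\lambda/M}(r_0)\ge m(r_0)\{E\langle z',z\rangle-\sqrt{2\varepsilon_0}-o(1)\}.$$
By (9) at $\lambda/M$,
$$\lambda H(\hat x)\ge m(r_0)\{f(\phi)-\sqrt{2\varepsilon_0}\}-2M\sqrt n\,|\hat r-r_0|-o(\sqrt n),$$
where
$$f(\phi)=(1-\kappa)\cos\phi+\sqrt\kappa\,(\kappa\cos^2\phi+c^2\sin^2\phi)^{1/2}-\kappa M.$$
On the other hand, (19) with $\sigma_1=1$ gives $\lambda H(\hat x)\le(1-\kappa)m(r_0)+o(\sqrt n)$.

Now $f(0)=1-\kappa$, and the derivative of $f$ with respect to $\sin^2\phi$ at 0 is $(1-\kappa)(c^2-1)/2>0$. Choose $\phi$, and then $\varepsilon_0$, so that $f(\phi)-\sqrt{2\varepsilon_0}>1-\kappa$. Then $|\hat r-r_0|$ is bounded below by a positive constant depending only on $\varepsilon$ and $\kappa$. Together with (a), this proves (b). ∎

### Proof of Theorem 6

(a) Along a subsequence, $\Delta_n(\kappa)\ge d>0$. By the description of $\xi$ in the preceding proof, every coupling of $\xi$ and $g$ then has $E\langle\xi,g\rangle\le n\{1-d^2/2+o(1)\}$.

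By Kantorovich duality (Villani, 2009, Theorem 5.10), the supremum of $E\langle\xi,g\rangle$ over couplings equals the infimum of $Ef(g)+E\tilde f(\xi)$ over integrable pairs with $f(x)+\tilde f(y)\ge\langle x,y\rangle$. For large $n$, take a pair for which this sum is at most $n(1-d^2/3)$. We may replace $f$ by
$$f(x)=\sup_{|y|=\sqrt n}\{\langle x,y\rangle-\tilde f(y)\},$$
which is convex and $\sqrt n$-Lipschitz. Since $f(\xi)+\tilde f(\xi)\ge n$, we get $Ef(\xi)-Ef(g)\ge nd^2/3$.

Let $A$ be the set where $f$ is at most the median of $f(g)$. This is a diagnostic, and $E\operatorname{dist}(\xi,A)\ge\sqrt n\,d^2/3-1$. Every diagnostic contains the origin, by separation, so $\operatorname{dist}(\xi,A)\le\sqrt n$. Hence
$$P\{\operatorname{dist}(\xi,A)\ge\sqrt n\,d^2/6\}\ge d^2/6-o(1).$$
Theorem 5(b) holds for every sequence of error vectors, and therefore uniformly in $e$. Applying it conditionally on $e$ proves (a).

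(b) Fix $a\in(\kappa^*,\kappa)$, and put $r'=\sqrt{a/(1-a)}$ and $r''=\sqrt{\kappa/(1-\kappa)}$. Then $r_0\to r''$ in probability. For $r\in\{r',r''\}$, the vector $\sqrt n\,e/|e|+rg$ can be coupled with $\sqrt{1+r^2}\,\tilde g$, where $\tilde g$ is standard normal, at mean distance $o(\sqrt n)$.

By (7), the supremum over $\lambda$ of the deviation of $L_\lambda(\sqrt{1+r^2}\,\tilde g)$ from its mean has expectation $O(\sqrt{\log n})$. Taking conditional expectations given $e$, and using $|e|/\sqrt n\to1$, yields
$$\sup_\lambda\bigl|\bar L_\lambda(r)-EL_\lambda(\sqrt{1+r^2}\,g)\bigr|=o_P(\sqrt n).$$
Since $L_\lambda$ is 1-Lipschitz, it follows that $\bar L_\lambda(r_0)-\bar L_\lambda(r')\le m(r_0)-m(r')+o_P(\sqrt n)$, uniformly in $\lambda$. By strict convexity of $m$, the right side is at most $(\mu-c\sqrt n)(r_0-r')$ for some constant $c>0$, with probability tending to one.

Convexity of $\bar L_\lambda$ and the inequality $\bar S_\lambda\le\bar L_\lambda$ now give, for every $r\le r'$,
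$$\bar L_\lambda(r)-\bar S_\lambda(r_0)-\mu(r-r_0)\ge c\sqrt n\,(r_0-r').$$
By (11), with probability tending to one no fit has error at most $r'$. Letting $a\uparrow\kappa$ completes the proof. ∎

## References

Anscombe, F. J. (1960). Rejection of outliers. *Technometrics* **2** 123–146.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci. USA* **110** 14563–14568.

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: Pivotal recovery of sparse signals via conic programming. *Biometrika* **98** 791–806.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29** 972–994.

Dalalyan, A. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. *Adv. Neural Inf. Process. Syst.* **32**.

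Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29** 1–65.

Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

Ding, Y., Jiang, Y., Li, R. and Xue, L. (2026). Optimal transport rank regression for robust multivariate-response regression. arXiv:2611.26467.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probab. Theory Related Fields* **166** 935–969.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50** 265–289.

Han, Q. (2023). Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions. *Ann. Statist.* **51**. arXiv:2201.08435.

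Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

Jacob, L., Obozinski, G. and Vert, J.-P. (2009). Group lasso with overlap and graph lasso. In *Proc. 26th International Conference on Machine Learning* 433–440.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* **43** 1449–1458.

Lee, Y., MacEachern, S. N. and Jung, Y. (2012). Regularization of case-specific parameters for robustness and efficiency. *Statist. Sci.* **27** 350–372.

She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. *J. Amer. Statist. Assoc.* **106** 626–639.

Tanaka, H. (1973). An inequality for a functional of probability distributions and its application to Kac's one-dimensional model of a Maxwellian gas. *Z. Wahrsch. Verw. Gebiete* **27** 47–52.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* **64** 5592–5628.

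Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. In *Proc. 28th Conference on Learning Theory* 1683–1709.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer, Berlin.

Virouleau, A., Guilloux, A., Gaïffas, S. and Bogdan, M. (2017). High-dimensional robust regression and outliers detection with SLOPE. arXiv:1712.02640.
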